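# A short proof of the continuity of the iterative proportional fitting limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Gietl and Reffel proved that the limit matrix of the iterative proportional fitting procedure (IPF procedure) is continuous in the input matrix wherever the procedure converges. They also proved joint continuity in the matrix and the marginals when the matrix is connected and exactly scalable, for perturbations that keep the zero pattern and have equal row and column totals. We derive both theorems from one elementary inequality: two scalings of a nonnegative matrix differ in each entry by at most half the $L_1$-distance of their marginals. The proof uses no I-projections, flow criteria or convex programming. It removes the condition on the zero pattern and gives joint continuity on the set of all inputs for which the procedure converges. We also give a short, self-contained proof of their continuity theorem for f-projections, under their convexity and support assumptions.

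**Keywords** Iterative proportional fitting · Matrix scaling · Biproportional fit · Continuous dependence · Cut inequality · f-projection

**Mathematics Subject Classification (2020)** 62H17 · 65F35 · 62B10

## 1 Introduction

The IPF procedure adjusts a nonnegative $k\times\ell$ matrix $A$ to prescribed column sums $c$ and row sums $r$ by rescaling rows and columns in turn. Since the data $(A,c,r)$ are rarely known exactly, one wants the limit matrix to change little when they do.

Gietl and Reffel [7] established this in three stages; we refer throughout to their preprint. They first show that f-projections are continuous under convexity and support assumptions (their Theorem 2.4). They deduce that the IPF limit, where it exists, is continuous in $A$ (their Theorem 3.5). Their final theorem, which has by far the longest proof, lets the marginals vary too (their Theorem 4.2). It assumes that $A$ is connected and can be scaled exactly to $c$ and $r$, and that the perturbations keep the zero pattern of $A$ and the equality of the totals. Its six-step proof uses Csiszár's description of the limit as an I-projection [4], two flow criteria, joint convexity and lower semicontinuity of I-divergence, and Rockafellar's perturbation theory of convex programs [14].

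We replace this machinery by a single inequality, which holds because a sum of nonnegative terms is at least as large as any one of them. Applying the old multipliers to the new matrix then gives continuity in one estimate. All three theorems are proved below in full, including their existence assertions. No result from the literature is used in the proofs.

Earlier, Sinkhorn [15] had treated doubly stochastic limits, and Balinski and Demange [2] positive matrices. Among later results, the stability theorem of Ghosal, Nutz and Bernton [8] for entropic optimal transport corresponds on finite spaces to positive matrices. Landa [11] bounds the change of the multipliers for positive matrices. Duan, Lyu and Powell [5, Theorem 2.5] do so when any two rows are positive in a common column. Geenens, Kojadinovic and Martini [6] study differentiability of f-projections.

Our ingredients have precedents. The inequality is a matrix form of the no-gain principle for resistor networks, by which no branch carries more current than is fed into the network; see Wolaver [16] and the related ripple theorem of Granot and Veinott [9]. Applying old multipliers to a new matrix is the comparison device of [5, 11]. The potential in Lemma 3.2 is standard [1, 3, 4]; see Idel [10] for the history of the convergence proofs. Our contribution is to combine these ideas into a short proof that needs no positivity assumption on the entries.

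Section 2 treats f-projections and is independent of the rest. Section 3 contains the inequality and the continuity theorem for the IPF limit. Section 4 deduces Theorem 4.2 of [7], with weaker hypotheses and an explicit error bound. Section 5 sums up.

Throughout, $i$ ranges over $\{1,\dots,k\}$ and $j$ over $\{1,\dots,\ell\}$. An index replaced by $+$ has been summed over. For nonnegative vectors or matrices, $\operatorname{supp}(s)$ is the set of positions of the positive entries, and $s\ll t$ means $\operatorname{supp}(s)\subseteq\operatorname{supp}(t)$. Note that $t^n\to t$ implies $t\ll t^n$ for large $n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, also for matrices.

## 2 Continuity of f-projections by monotonicity

Let $f:[0,\infty)\to\mathbb R$ be convex and continuous. The *f-divergence* of $s\in\mathbb R^k_{\ge0}$ relative to $t\in\mathbb R^k_{\ge0}$ is

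$$D_f(s\mid t):=\sum_i t_i\,f(s_i/t_i).\tag{2.1}$$

A term with $t_i=0$ is read as its limit for $t_i\downarrow0$. This limit is $0$ if $s_i=0$, and $s_i\lim_{x\to\infty}f(x)/x\in\mathbb R\cup\{\infty\}$ otherwise. Thus $t\mapsto D_f(s\mid t)$ is continuous by construction. An *f-projection* of $t$ on a set $\mathcal M$ is a minimizer of $D_f(\cdot\mid t)$ over $\mathcal M$.

**Theorem 2.1** (Continuity of f-projections). *Let $f$ be strictly convex, let $\mathcal M\subseteq\mathbb R^k_{\ge0}$ be nonempty, compact and convex, and let $t^n\to t$ in $\mathbb R^k_{\ge0}$. Assume that*

- *(a) $s\ll t$ for all $s\in\mathcal M$, or*
- *(b) $s\ll t$ for some $s\in\mathcal M$, and $\lim_{x\to\infty}f(x)/x=\infty$.*

*Then:*

- *(i) The vector $t$ has a unique f-projection $s^*$ on $\mathcal M$, and for large $n$ the vector $t^n$ has a unique f-projection $s^{n,*}$ on $\mathcal M$.*
- *(ii) $s^{n,*}\to s^*$.*

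This is Theorem 2.4 of [7]. We keep its compactness argument. A monotonicity observation replaces the joint lower semicontinuity of $D_f$, which is quoted there from the literature.

*Proof.* Subtracting $f(0)$ from $f$ lowers $D_f(s\mid t)$ by $f(0)t_+$, which does not depend on $s$. So assume $f(0)=0$. Then $f(x)/x$ is nondecreasing, and hence $D_f(s\mid u)$ is nonincreasing in each $u_i$. Writing $u+\varepsilon$ for the vector with entries $u_i+\varepsilon$, we get

$$D_f(s\mid u)=\sup_{\varepsilon>0}D_f(s\mid u+\varepsilon).\tag{2.2}$$

Each function under the supremum is finite and continuous in $s$.

(i) Let $u=t$, or $u=t^n$ with $n$ so large that $t\ll t^n$. By (2.2), $D_f(\cdot\mid u)$ is lower semicontinuous, so it has a minimizer on $\mathcal M$. All minimizers lie in the convex set $\{s\in\mathcal M: s\ll u\}$. Indeed, under (a) this set is $\mathcal M$, and under (b) it is nonempty and is the part of $\mathcal M$ where the divergence is finite. On this set the divergence equals $\sum_{u_i>0}u_if(s_i/u_i)$, which is strictly convex. So the minimizer is unique.

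(ii) Fix $\varepsilon>0$. For large $n$ we have $t^n\le t+\varepsilon$ entrywise, and therefore

$$D_f(s^{n,*}\mid t+\varepsilon)\le D_f(s^{n,*}\mid t^n)\le D_f(s^*\mid t^n)\longrightarrow D_f(s^*\mid t).\tag{2.3}$$

Thus any accumulation point $s$ of $(s^{n,*})$ satisfies $D_f(s\mid t+\varepsilon)\le D_f(s^*\mid t)$ for all $\varepsilon>0$. By (2.2) and (i), $s=s^*$. Since $\mathcal M$ is compact, $s^{n,*}\to s^*$. □

## 3 Limit fitting problems with varying marginals

We first recall the terminology of [7] and prove the basic inequality. Convergence of the IPF procedure and continuity of its limit both follow from it.

A *fitting problem* $(A,c,r)$ consists of a matrix $A\in\mathbb R^{k\times\ell}_{\ge0}$ with no zero row or column, and marginals $c\in\mathbb R^\ell_{>0}$ and $r\in\mathbb R^k_{>0}$. Its *IPF sequence* is given by $A(0):=A$ and

$$a_{ij}(t+1):=\begin{cases}a_{ij}(t)\,r_i/a_{i+}(t)&\text{for even }t,\\ a_{ij}(t)\,c_j/a_{+j}(t)&\text{for odd }t.\end{cases}\tag{3.1}$$

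For positive vectors $\rho$ and $\sigma$, the matrix $\rho A\sigma:=(\rho_ia_{ij}\sigma_j)$ is a *scaling* of $A$. Let $\mathcal S(A)$ be the set of scalings and $\overline{\mathcal S}(A)$ its closure. Every $A(t)$ lies in $\mathcal S(A)$, and every $B\in\overline{\mathcal S}(A)$ satisfies $B\ll A$. The marginals of a real matrix $X$ are collected by the linear map

$$m(X):=(x_{+1},\dots,x_{+\ell},\,x_{1+},\dots,x_{k+}).$$

A matrix $B$ with $m(B)=(c,r)$ is a *limit biproportional fit* if $B\in\overline{\mathcal S}(A)$, and a *direct biproportional fit* if $B\in\mathcal S(A)$. A fitting problem that has a limit fit is a *limit fitting problem*.

**Lemma 3.1** (Cut inequality). *For every nonnegative matrix $A$ and all $X,Y\in\overline{\mathcal S}(A)$,*

$$\|Y-X\|_\infty\le\tfrac12\,\|m(Y)-m(X)\|_1.\tag{3.2}$$

*Proof.* Both sides are continuous, so we may assume $X,Y\in\mathcal S(A)$ and $X\ne Y$. Put $D:=Y-X$. Interchanging $X$ and $Y$ if necessary, choose $(p,q)$ with $d_{pq}=\|D\|_\infty>0$. There are positive numbers $\alpha_i,\beta_j$ with $y_{ij}=\alpha_ix_{ij}/\beta_j$, that is,

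$$d_{ij}=(\alpha_i-\beta_j)\,x_{ij}/\beta_j .$$

In particular $\alpha_p>\beta_q$. Let $h(z):=\frac12$ for $z\ge\alpha_p$ and $h(z):=-\frac12$ for $z<\alpha_p$. Since $h$ is nondecreasing, all products $(h(\alpha_i)-h(\beta_j))\,d_{ij}$ are nonnegative. The one at $(p,q)$ equals $d_{pq}$. Hence

$$d_{pq}\le\sum_{i,j}\bigl(h(\alpha_i)-h(\beta_j)\bigr)d_{ij}=\sum_ih(\alpha_i)\,d_{i+}-\sum_jh(\beta_j)\,d_{+j}\le\tfrac12\|m(D)\|_1.\qquad\square$$

In particular, a fitting problem has at most one limit fit, as is well known (Pukelsheim [13]). The next lemma is also classical (Csiszár [4]), and [7] takes the convergence theory as given. We include a proof because (3.2) makes it short.

**Lemma 3.2** (Existence of the limit). *Let $(A,c,r)$ be a fitting problem, and suppose that some nonnegative matrix $Z\ll A$ has $m(Z)=(c,r)$. Then the IPF sequence converges to a limit biproportional fit.*

*Proof.* For $t\ge1$ the entries of $A(t)$ sum to $r_+=z_{++}=c_+$. So

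$$\Phi(t):=\sum_{(i,j)\in\operatorname{supp}(Z)}z_{ij}\log a_{ij}(t)$$

is finite and at most $r_+\log r_+$. For even $t\ge2$, the matrix $A(t)$ has column sums $c$, and the inequality $\log x\ge2-2/\sqrt x$ gives

$$\Phi(t+1)-\Phi(t)=\sum_ir_i\log\frac{r_i}{a_{i+}(t)}\ge2\sum_i\Bigl(r_i-\sqrt{r_i\,a_{i+}(t)}\Bigr)=\sum_i\Bigl(\sqrt{r_i}-\sqrt{a_{i+}(t)}\Bigr)^2.$$

For odd $t$ the same holds with rows and columns interchanged. Thus $(\Phi(t))_{t\ge1}$ is nondecreasing and bounded. Its increments tend to $0$, whence $m(A(t))\to(c,r)$. By (3.2), $(A(t))$ is a Cauchy sequence. Its limit lies in $\overline{\mathcal S}(A)$ and has marginals $(c,r)$. □

Any limit fit can serve as $Z$, and the limit of a convergent IPF sequence is a limit fit by (3.1). So the procedure converges exactly for the limit fitting problems, and its *limit matrix* is the unique limit fit. We come to the main result.

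**Theorem 3.3** (Continuity of the limit matrix). *Let $(A,c,r)$ be a limit fitting problem with limit matrix $B^*$, and let $(A^n,c^n,r^n)$ be fitting problems converging to $(A,c,r)$. Then:*

- *(i) For large $n$, the triple $(A^n,c,r)$ is a limit fitting problem.*
- *(ii) If the triples $(A^n,c^n,r^n)$ are limit fitting problems for large $n$, their limit matrices $B^{n,*}$ converge to $B^*$.*

*Proof.* (i) For large $n$ we have $B^*\ll A\ll A^n$. Apply Lemma 3.2 with $Z=B^*$.

(ii) Fix a scaling $X=\rho A\sigma$ and put $X^n:=\rho A^n\sigma$, so that $X^n\to X$. Both $B^{n,*}$ and $X^n$ lie in $\overline{\mathcal S}(A^n)$. The triangle inequality and Lemma 3.1 give

$$\|B^{n,*}-B^*\|_\infty\le\tfrac12\|(c^n,r^n)-m(X^n)\|_1+\|X^n-B^*\|_\infty.\tag{3.3}$$

As $n\to\infty$, the right side tends to $\frac12\|m(B^*-X)\|_1+\|X-B^*\|_\infty$. Since $B^*\in\overline{\mathcal S}(A)$, this can be made arbitrarily small by the choice of $X$. □

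**Remark 3.4.** The case $c^n=c$, $r^n=r$ is Theorem 3.5 of [7]. Statement (ii) also covers positive matrices $A^n$ with $c^n_+=r^n_+$, because Lemma 3.2 applies to them with $z_{ij}=r^n_ic^n_j/r^n_+$. This identifies the limit in the case which, according to [7, Remark 4.3], Balinski and Demange [2] left open. ◇

## 4 Direct fitting problems with varying marginals and support

To obtain Theorem 4.2 of [7], it remains to check that the perturbed problems have fits and that these fits are direct.

Consider the bipartite graph whose vertices are the rows and columns of $A$ and whose edges are the pairs in $\operatorname{supp}(A)$. The matrix $A$ is *connected* if this graph is connected. Equivalently, no permutation of rows and columns splits $A$ into two diagonal blocks. A *direct fitting problem* is a fitting problem that has a connected matrix and a direct fit.

**Theorem 4.1** (Perturbation of direct fitting problems). *Let $(A,c,r)$ be a direct fitting problem with limit matrix $B^*=\rho A\sigma$. Let $(A^n,c^n,r^n)$ be fitting problems with $c^n_+=r^n_+$ that converge to $(A,c,r)$. Then:*

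- *(i) For large $n$, the triple $(A^n,c^n,r^n)$ is a direct fitting problem.*
- *(ii) The limit matrices $B^{n,*}$ converge to $B^*$. More precisely, for large $n$,*

$$\|B^{n,*}-B^*\|_\infty\le\tfrac12\|c^n-c\|_1+\tfrac12\|r^n-r\|_1+2\sum_{i,j}\rho_i\,|a^n_{ij}-a_{ij}|\,\sigma_j.\tag{4.1}$$

Theorem 4.2 of [7] is this statement without (4.1) and with the additional hypothesis $\operatorname{supp}(A^n)=\operatorname{supp}(A)$.

*Proof.* I. *Existence.* Let $V$ be the space of real matrices that vanish outside $\operatorname{supp}(A)$. A vector $(v,u)\in\mathbb R^\ell\times\mathbb R^k$ is orthogonal to $m(V)$ exactly when $u_i+v_j=0$ on $\operatorname{supp}(A)$. As $A$ is connected, this means that all $u_i$ and all $-v_j$ are equal. Hence $m(V)$ consists of all pairs of vectors with equal totals. Choose a linear right inverse $L:m(V)\to V$ of $m$ and put

$$Z^n:=B^*+L(c^n-c,\;r^n-r)\in V.$$

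Then $m(Z^n)=(c^n,r^n)$ and $Z^n\to B^*$. Since $B^*$ is positive on $\operatorname{supp}(A)$, for large $n$ the matrix $Z^n$ is nonnegative and $Z^n\ll A\ll A^n$. By Lemma 3.2, the limit matrix $B^{n,*}$ exists.

II. *Convergence.* Use (3.3) with $X=B^*$. The matrix $E:=X^n-B^*$ has entries $\rho_i(a^n_{ij}-a_{ij})\sigma_j$, and $m(X^n)=(c,r)+m(E)$. The bounds $\|m(E)\|_1\le2\|E\|_1$ and $\|E\|_\infty\le\|E\|_1$ give (4.1), and hence (ii).

III. *Directness.* For large $n$, step II gives $A\ll B^{n,*}\ll A^n$, so $A^n$ is connected. Fix such an $n$ and write $B^{n,*}=\lim_{t\to\infty}\alpha(t)A^n\beta(t)$ with positive vectors $\alpha(t),\beta(t)$, normalized by $\alpha_1(t)=1$. For $(i,j)\in\operatorname{supp}(A)$, the product $\alpha_i(t)\beta_j(t)$ tends to $b^{n,*}_{ij}/a^n_{ij}\in(0,\infty)$. So if one factor has a limit in $(0,\infty)$, the other does too. Following paths from the first row, we see that all multipliers have such limits. Thus $B^{n,*}\in\mathcal S(A^n)$, which proves (i). □

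**Example 4.2.** Without directness, both the existence of the perturbed fits and a linear error bound can fail. Take $c=r=(1,1)$ and, for $0\le\delta<1$,

$$A_\delta=\begin{pmatrix}1&1\\ \delta&1\end{pmatrix},\qquad B_\delta=\frac1{1+\sqrt\delta}\begin{pmatrix}1&\sqrt\delta\\ \sqrt\delta&1\end{pmatrix}.$$

This is the smallest member of a family used by Malavolta, Nieuwboer, Ramachandran and Walter [12, Lemma 3.1]. For $\delta>0$, the multipliers $\rho=(1,1/\sqrt\delta)$ and $\sigma=(1,\sqrt\delta)/(1+\sqrt\delta)$ scale $A_\delta$ to its fit $B_\delta$. Applying them to $A_0$ and letting $\delta\downarrow0$ shows that $B_0$ is the limit fit of $A_0$. So a perturbation of size $\delta$ moves the limit matrix by about $\sqrt\delta$. Moreover, for $\delta>0$ the matrix $A_0$ has no fit to column sums $(1,1)$ and row sums $(1-\delta,1+\delta)$, since the second row would force $b_{22}>1$. ◇

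## 5 Conclusion and perspectives

The continuity of the IPF limit rests on the cut inequality (3.2) and the estimate (3.3). The constant in (3.2) does not depend on the matrix. This is why vanishing entries and diverging multipliers need no separate treatment, and why one argument serves both fixed and varying marginals. For general f-projections the original argument was already short, and the gain is smaller: formula (2.2) makes it self-contained.

Two questions from Section 5 of [7] are answered along the way. The zero pattern need not be preserved (Theorem 4.1). The marginals of a limit fitting problem may vary, provided the perturbed limit matrices exist (Theorem 3.3).

We have not treated their question about the even-step limits of a divergent IPF sequence. These limits also lie in $\overline{\mathcal S}(A)$ and have column sums $c$. For fixed $A$, Lemma 3.1 therefore reduces their continuity to that of their row sums.

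## References

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. arXiv:1705.09634, 2017.

[2] M. L. Balinski and G. Demange. An axiomatic approach to proportionality between matrices. *Mathematics of Operations Research*, 14:700–719, 1989.

[3] D. Chakrabarty and S. Khanna. Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. arXiv:1801.02790, 2018.

[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[5] D. Duan, H. Lyu, and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.

[6] G. Geenens, I. Kojadinovic, and T. Martini. On the differentiability of φ-projections in the discrete finite case. arXiv:2407.05997, 2024.

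[7] C. Gietl and F. P. Reffel. Continuity of f-projections and applications to the iterative proportional fitting procedure. Preprint 13/2013, Institut für Mathematik, Universität Augsburg, 2013. Journal version in *Statistics*, 51, 2017.

[8] P. Ghosal, M. Nutz, and E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. arXiv:2106.03670, 2021.

[9] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10:471–497, 1985.

[10] M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.

[11] B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393, 2020.

[12] G. Malavolta, H. Nieuwboer, A. Ramachandran, and M. Walter. Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519, 2026.

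[13] F. Pukelsheim. Biproportional scaling of matrices and the iterative proportional fitting procedure. *Annals of Operations Research*, 215:269–283, 2014.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] R. Sinkhorn. Continuous dependence on $A$ in the $D_1AD_2$ theorems. *Proceedings of the American Mathematical Society*, 32:395–398, 1972.

[16] D. H. Wolaver. Proof in graph theory of the "no-gain" property of resistor networks. *IEEE Transactions on Circuit Theory*, 17:436–437, 1970.
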